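# Exponential Error Amplification in the Aggregated Structured Actor-Critic Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured actor-critic (S-AC) method of Wang and Jiang learns inventory decisions from concave value approximations that are estimated by rollouts. Its scalable version clusters the exogenous information states. We show that this version can amplify clustering error exponentially in the horizon $T$. We assume a common deterministic stepsize sequence and uniformly sampled inventory levels.

Suppose that costs and utilities are constant on clusters and that the optimal slopes vary by at most $\epsilon$ within each cluster. With capacity $R$, any policy on which S-AC settles loses $O(R2^T\epsilon)$. If rollouts start from cluster representatives, a one-unit instance loses $\Omega(\min\{1,2^T\epsilon\})$. If they start from the sampled state, an instance with $R<T$, four information states per period and $\epsilon=e^{-\Omega(T)}$ loses $\Omega(T^{-2})$. There the error grows through the concavity projection itself.

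Both examples extend to $\epsilon=0$. With stepsizes $k^{-\omega}$, $1/2<\omega<1$, their losses persist for exponentially many iterations with probability at least $4/5$. The critic-only method SPAR, with the same clusters, reaches any inverse-polynomial accuracy in polynomially many iterations.

## 1 Introduction

An organization that supplies points-of-dispensing (PODs) must repeatedly decide how much to order and how much to release. Wang and Jiang (2018) model this problem as a Markov decision process (MDP) with an exogenous information state. Their S-AC method couples an actor, which stores a structured policy, with a critic, which stores the slopes of a concave value function. The critic learns by rolling the actor out to the end of the horizon. Their main critic-only benchmark, SPAR, uses one-step updates instead.

Their convergence theorem keeps a separate table for each information state. For larger problems they share tables within clusters, and they show that the aggregate MDP retains concavity and basestock structure.

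**Example 1 (Naloxone dispensing).** In their case study, the information state records overdose counts in five counties. It is reduced to twelve clusters by $k$-means before S-AC is run.

One would like a guarantee for this version. *If the clusters preserve the optimal slopes almost exactly, must S-AC find an almost optimal policy?* For SPAR the answer is yes, with polynomial dependence on the horizon. For S-AC the dependence is exponential.

**Our Results.** All results use Assumption 1, which specifies deterministic stepsizes and uniformly sampled inventory levels.

- When optimal slopes vary by at most $\epsilon$ within clusters, a policy on which S-AC settles loses at most $6R2^T\epsilon$ (Theorem 1). The base $2$ is optimal when rollouts start from cluster representatives (Theorem 2).
- A natural repair is to start each rollout from the state actually sampled, so that states receive their true probabilities. Our main construction shows that exponential amplification survives this repair, with capacity linear in $T$ and loss $\Omega(T^{-2})$ (Theorem 3).
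- Even when the clusters preserve the optimal slopes exactly, S-AC with stepsizes $k^{-\omega}$, $1/2<\omega<1$, can be exponentially slower than SPAR (Theorem 4). From zero initial estimates, no stepsize sequence allowed by Assumption 1 gives a polynomial guarantee (Corollary 1).

Section 2 reviews earlier work. Sections 3–5 present the model, its structure and the upper bounds. Section 6 gives the lower bounds. The longer proofs are in Appendix A.

## 2 Literature Review

The projection in S-AC is the leveling step of Topaloglu and Powell (2003). Related slope-learning methods were developed by Powell et al. (2004) and Nascimento and Powell (2009).

Value iteration with aggregation is stable when the optimal value function varies little within clusters (Tsitsiklis and Van Roy, 1996; Van Roy, 2006). Our guarantee for SPAR is their nonexpansiveness argument, included for comparison. Russo (2020) compares policy gradient with approximate policy iteration when the aggregation is accurate for *every* aggregated policy. He notes that his proof does not extend to accuracy for the optimal policy alone, which is the kind of assumption we study.

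Exponential error growth is known for general MDPs. Dann et al. (2018, Theorem 45) prove it for Bellman backup algorithms with a realizable function class. The closest result is that of Krishnamurthy et al. (2025, Theorem 8), who prove it for policy search by dynamic programming with a realizable policy class and an exploratory distribution. We borrow their plan of planting a small error near the horizon and enlarging it backward in time. Exponential factors also occur in upper bounds for regression-based optimal stopping (Egloff, 2005).

These lower bounds leave open whether inventory structure prevents the growth. In our main example the information process is exogenous and sampled from its true law. The optimal value functions are concave, and both their slopes and the optimal policy can be represented exactly. The critic also enforces concavity. Proposition 1 shows that growth then requires cluster-averaged slopes that are out of order, and we construct an instance that produces them repeatedly. Our bounds apply to the incremental algorithm, including its smoothing and rounding.

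## 3 Model Formulation

We use the special case of the model of Wang and Jiang with one POD per period, deterministic attributes, and no holding or disposal cost. The periods are $t=0,\dots,T-1$, the capacity is $R$, and the initial inventory is zero.

The information process $\{W_t\}$ is a finite Markov chain whose states are labeled by their period. A state $w$ determines an ordering cost $c_w\in(0,2]$ and marginal utilities
$$1\ge u_w(1)\ge\dots\ge u_w(R)\ge0.$$
The manager first replenishes up to a level $z\le R$. The manager then dispenses down to a level $j\le z$ and earns $u_w(1)+\dots+u_w(z-j)$.

The *loss* of a policy is the optimal expected net utility minus that of the policy. By telescoping, the loss is the expected sum of the gaps of the policy's decisions, each measured with the optimal postdecision value function.

The states of each period are partitioned into *clusters* of positive probability. Costs and utilities are constant on each cluster.

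## 4 Structural Properties

Let $y_w,s_w,v_w\in\mathbb R^R$ be the slopes of the optimal value function before replenishing, after replenishing, and after dispensing. Write $u\oplus v$ for the $R$ largest entries of $u$ and $v$ together, in nonincreasing order. Splitting stock optimally between two concave functions merges their slopes, and the option to order caps the slopes at the ordering cost. Hence
$$s_w=u_w\oplus v_w,\qquad y_w=\min\{c_w,s_w\},\qquad v_w=\mathbf E_w[y_{W_{t+1}}],\tag{1}$$
with $v_w=0$ in the last period. All these vectors are nonincreasing, and each operation in (1) is nonexpansive in the maximum norm.

**Definition 1.** An instance is *$\epsilon$-exact* if $\|v_w-v_{w'}\|_\infty\le\epsilon$ whenever $w$ and $w'$ share a cluster. It is *exact* if this holds with $\epsilon=0$.

A *structured policy* $\sigma$ gives each cluster a basestock level $l$ and a dispense-down-to map $\pi$, with $\pi(0)=0$ and $\pi(z)-\pi(z-1)\in\{0,1\}$. Unit $z$ is *kept* if this difference is one and *dispensed* otherwise. An exact instance has an optimal structured policy.

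The slopes of $\sigma$ satisfy $v^\sigma_w=\mathbf E_w[y^\sigma_{W_{t+1}}]$ and
$$s^\sigma_w(z)=\begin{cases}v^\sigma_w(\pi(z))&\text{if $z$ is kept},\\ u_w(z-\pi(z))&\text{otherwise},\end{cases}\qquad
y^\sigma_w(z)=\begin{cases}c_w&\text{if }z\le l,\\ s^\sigma_w(z)&\text{otherwise}.\end{cases}\tag{2}$$
These formulas also hold along each sample path. The slopes of $\sigma$ need not be monotone.

**Proposition 1.** Consider a cluster on which $v_w=v$ is constant, with probability weights $\nu$. Suppose that $m=\mathbf E_\nu[v^\sigma_w]$ is nonincreasing and that both decisions of $\sigma$ in the cluster are greedy for $m$. Then
$$\mathbf E_\nu\|y^\sigma_w-y_w\|_2^2\le \mathbf E_\nu\|v^\sigma_w-v\|_2^2.$$

*Proof.* Split each side into variance and squared bias. By (2), the nonconstant coordinates of $y^\sigma_w$ are distinct coordinates of $v^\sigma_w$, so the variance does not increase. The mean of $y^\sigma_w$ is $\min\{c,u\oplus m\}$. Sorting, truncating and capping are nonexpansive in the Euclidean norm, so the bias does not increase. ∎

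Under the true state probabilities, Jensen's inequality gives the same conclusion for the transition step. Mean square error therefore cannot grow while the hypotheses of Proposition 1 hold. Monotonicity of $m$ is automatic when $R=1$.

## 5 The Aggregated Structured Actor-Critic Method

### 5.1 Algorithm Description

We follow Algorithm 3 of Wang and Jiang. Each cluster stores a dispensing critic for $v$, a replenishment critic for $s-c$, and real-valued actors $\bar\pi$ and $\bar l$. Each iteration $k$ draws an information path and does the following in every visited cluster.

1. For each critic, choose a level $z$. Simulate a fresh path under the rounded actors of iteration $k-1$, and obtain a slope sample $Y$ from (2).
2. Replace the critic's entry $x(z)$ by $(1-\alpha_k)x(z)+\alpha_kY$. Raise any smaller entry at a lower level to this value, and reduce any larger entry at a higher level to it.
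3. Move each actor a fraction $\alpha_k$ toward the greedy decision for its critic.

Ties go to the smallest maximizer, and halves round up. Greedy maps are structured, and so are their rounded averages. We omit level zero, which stores only an intercept.

The equations of Wang and Jiang start each rollout from a fixed representative of the cluster. Their text also speaks of sampling the true process. We therefore treat both *representative rollouts* and *sampled rollouts*, which start from the visited state.

Aggregated SPAR has the same critics and no actors. Its replenishment sample is $(u\oplus x^{\rm dis})(z)-c$. Its dispensing sample is $c_{w'}+\min\{0,x^{\rm rep}_{w'}(z)\}$ for a sampled successor $w'$ of the starting state, or zero in the last period. It outputs the greedy policy.

**Assumption 1.**

(i) The stepsizes are deterministic, $0\le\alpha_k\le\min\{1,a/\sqrt k\}$ for a constant $a$, and $A_k:=\sum_{i\le k}\alpha_i\to\infty$.

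(ii) The initial actors are structured. The initial critics are nonincreasing with entries in $[-2,2]$.

(iii) Updated levels are drawn independently and uniformly from $\{1,\dots,R\}$.

Part (i) covers every nonincreasing, square-summable, nonsummable sequence in $[0,1]$. Constants below may depend on $a$. Part (iii) replaces the exploration rule of Wang and Jiang, which usually picks the greedy level.

All samples and critics stay in $[-2,2]$. Let $q$ be the smallest cluster probability divided by $R$. We say that S-AC *settles on* $\sigma$ if its rounded actors equal $\sigma$ from some iteration onward.

### 5.2 Convergence Analysis

Fix one critic $x^k$, nonincreasing vectors $\underline M\le\overline M$, and $\beta>0$. Call an iteration *regular* if the following hold conditionally on the past:

- each level is updated with probability at least $q$;
- all possible samples lie in an interval of length $\beta$;
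- a sample at level $z$ has mean in $[\underline M(z),\overline M(z)]$.

**Lemma 1.** Let $\delta,\rho\in(0,1)$. There is an $N$, polynomial in $R$, $1/q$, $\beta/\delta$, $\log(1/\delta)$ and $\log(1/\rho)$, such that the following holds for each $k_0\ge N$ outside an event of probability $\rho$. If all iterations after $k_0$ are regular, then whenever $A_k\ge A_{k_0}+N$:

1. $\underline M-\delta\le x^k\le\overline M+\delta$.
2. Suppose also that, in those iterations, levels $z,z+1,z+2$ are equally likely, the sample at $z$ has mean $m$, and the samples at $z+1,z+2$ equal the constant $m'=\overline M(z)$. If $\overline M(z+3)\le(m+2m')/3$, then $x^k(z)\le(m+2m')/3+\delta$.

The lemma allows exponentially small differences to be resolved quickly, provided that the noise is comparably small. For a vector $m$, define
$$m^-(z)=\min_{j\le z}m(j),\qquad m^+(z)=\max_{j\ge z}m(j).$$

**Definition 2.** A structured policy $\sigma$ is a *$\Lambda$-trap* if every critic has a tolerance $\delta\in[e^{-\Lambda},1)$ with two properties.

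- When rollouts use $\sigma$, the critic's samples lie in an interval of length $\Lambda\delta$. Denote their mean vector by $m$.
- The decision of $\sigma$ is the unique greedy decision for every nonincreasing $x$ that satisfies $m^--\delta\le x\le m^++\delta$ and, where applicable, part 2 of Lemma 1.

**Lemma 2.** If $\sigma$ is a $\Lambda$-trap, then S-AC settles on $\sigma$ almost surely. With probability at least $9/10$, its rounded actors equal $\sigma$ whenever $A_k$ exceeds a fixed polynomial in $T,R,1/q,\Lambda$.

The next two results hold on every $\epsilon$-exact instance, for either choice of starting state.

**Proposition 2.** With probability at least $9/10$, SPAR has loss at most $2RT^2(\epsilon+2\delta)$ whenever $A_k$ exceeds a fixed polynomial in $T,R,1/q,1/\delta$.

**Theorem 1.** Almost surely, the loss of S-AC is eventually at most $2R4^T\epsilon$. Almost surely, if S-AC settles on a policy, that policy has loss at most $6R2^T\epsilon$.

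The proofs are in Appendices A.1–A.4.

## 6 Lower Bounds

### 6.1 Overview of the Main Idea

Suppose two states in a cluster have slope errors $+d$ and $-d$, and the cluster acts on the second. An opportunity priced between the true and perceived slopes is then misjudged. This changes the error at the first state to almost $2d$. Representative rollouts allow the doubling to recur in every period.

Proposition 1 rules out this mechanism for sampled rollouts. We instead carry two errors: a negative one at some inventory level, and a smaller positive one two levels higher. A minority branch of the chain is shifted so that its negative error lines up with the majority's positive error.

The shared decision follows the majority. It enlarges the minority's negative error, uses up some positive error, and leaves the minority's slopes out of order. Projecting those slopes causes a second wrong decision, which creates more positive error than was used. The same pattern thus reappears four periods earlier at a larger scale.

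### 6.2 Nearly Exact Clusters

**Theorem 2.** For all $T\ge3$ and $\epsilon>0$, there is an $\epsilon$-exact instance with $R=1$ and at most seven states per period whose optimal value is at least $\min\{1,2^T\epsilon\}/70$. On it, S-AC with representative rollouts almost surely settles on a policy of value zero.

This result does not need Assumption 1(iii). Its proof applies to any exploration rule that updates level one with conditional probability bounded away from zero.

**Theorem 3.** Let $T=4n+2$ with $n\ge2^{14}$. There is an $\epsilon$-exact instance with $\epsilon\le(1+2^{-12})^{-n}$, capacity $R<T$, at most four states per period, and clusters of size at most two. On it, S-AC with sampled rollouts almost surely settles on a policy with loss at least $1/(24T^2)$.

The same policy results from backward induction if, in each period, the exact cluster means of the rollout slopes are projected onto nonincreasing vectors in the Euclidean or maximum norm and the greedy decisions are taken.

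The last statement shows that the failure is not specific to leveling or to sampling noise. Theorems 2 and 3 are proved in Appendices A.5 and A.6.

### 6.3 Exact Clusters

On an exact instance, Theorem 1 implies that S-AC is eventually optimal. The wait can be exponential.

**Theorem 4.** There are a polynomial $P$ and a constant $c_0>0$ with the following property. For either rollout rule and every large $T\equiv2\pmod4$, there is an exact instance with the size bounds of Theorem 2 or 3, respectively, such that:

1. With probability at least $4/5$, at every $k\le e^{c_0T}$ with $A_k\ge P(T)$, the loss of S-AC is at least $1/200$ for representative rollouts and at least $1/(24T^2)$ for sampled rollouts.
2. With probability at least $4/5$, SPAR has loss at most $4RT^2\delta+e^{-c_0T}$ at every $k\le e^{c_0T}$ for which $A_k$ exceeds a fixed polynomial in $T$ and $1/\delta$.

For $\alpha_k=k^{-\omega}$ with $1/2<\omega<1$, both ranges begin after polynomially many iterations.

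*Sketch of Proof.* We add an exponentially rare outcome that makes the clusters exact. Until it is sampled, both algorithms behave as on the nearly exact instance. Missing the outcome costs SPAR exponentially little, while S-AC amplifies the omission. See Appendix A.7. ∎

**Corollary 1.** Fix any stepsize sequence in Assumption 1 and either rollout rule, and initialize all actors and critics at zero. There is a $c_1>0$ such that, for all large $T$ and every $k\le\exp(T^{c_1})$, some exact instance gives S-AC loss at least $1/(24T^2)$ at iteration $k$ with probability at least $4/5$. The instance has horizon and capacity at most $T$ and at most seven states per period.

## 7 Conclusions

Clusters that preserve the optimal slopes give SPAR a polynomial guarantee, but they cannot give one to S-AC under Assumption 1. With representative rollouts, the amplification for settled policies has exact base $2$. With sampled rollouts it remains exponential, and enforcing concavity supplies the mechanism in our example.

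These worst-case results concern only the aggregated method. In Theorem 3 the exponent is small and the loss is inverse polynomial. We do not know the best exponent for sampled rollouts. We also do not know whether Theorem 3 holds with bounded capacity or with the original exploration rule.

## Appendix A Proofs

### A.1 Proof of Lemma 1

We prove the upper bounds; the lower bound is symmetric. Put $\kappa=\delta/(3R+3)$. Let $\chi_k$ indicate an update of a given level or, for part 2, of any of the three levels. Let $Z_k$ be the sample $Y_k$ minus its conditional mean given the past and $\chi_k=1$. Stop all sums before the first irregular iteration after $k_0$.

By Hoeffding's lemma, for each $r\ge k_0$ the processes
$$\exp\Big\{\frac{8\kappa\sqrt r}{a\beta^2}\sum_{k=r+1}^n\alpha_k\chi_k(Z_k-\kappa)\Big\},\qquad
\exp\Big\{\frac{4q\sqrt r}{a}\sum_{k=r+1}^n\alpha_k\Big(\frac q2-\chi_k\Big)\Big\}$$
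are supermartingales in $n$. The maximal inequality gives, for all $n>r\ge k_0$,
$$\sum_{k=r+1}^n\alpha_k\chi_k(Z_k-\kappa)\le\kappa,\qquad \sum_{k=r+1}^n\alpha_k\chi_k\ge\frac q2(A_n-A_r)-1,\tag{3}$$
except with probability at most
$$\sum_{r\ge k_0}\big(e^{-8\kappa^2\sqrt r/(a\beta^2)}+e^{-4q\sqrt r/a}\big).$$
A polynomial $N$ makes this at most $\rho/(2R+1)$, which covers all our uses of (3).

**A scalar bound.** Let $k_1\ge k_0$, $\xi_k\le2$ and $M\ge-2$. Suppose that for $k>k_1$ the conditional mean of $Y_k$ is at most $M$ and
$$\xi_k\le\max\{M,\ \xi_{k-1}+\alpha_k\chi_k(Y_k-\xi_{k-1})\}.\tag{4}$$
We claim that $\xi_n\le M+3\kappa$ once $A_n-A_{k_1}\ge(2/q)\log(4e/\kappa)$.

Let $r$ be the last index in $[k_1,n]$ with $\xi_r\le M$, or $k_1$ if there is none. With $\Pi_k=\prod_{i=k+1}^n(1-\alpha_i\chi_i)$, unrolling (4) gives
$$\xi_n-M-\kappa\le\Pi_r(\xi_r-M-\kappa)+\sum_{k=r+1}^n\Pi_k\alpha_k\chi_k(Z_k-\kappa).$$
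The weights $\Pi_k\in[0,1]$ are nondecreasing, so summation by parts and (3) bound the sum by $\kappa$. The first term is nonpositive if $\xi_r\le M$. Otherwise it is at most $4e^{1-q(A_n-A_{k_1})/2}\le\kappa$. This proves the claim.

**Part 1.** Apply the claim successively to $\xi_k=x^k(z)$ for $z=R,\dots,1$, with $M=\overline M(z)+3(R-z)\kappa$. An update at a lower level cannot raise $x(z)$. An update at a higher level can raise it only to that level's new value, which is already known to be at most $M$. Thus (4) holds, and $x^k\le\overline M+3R\kappa$ after $R$ applications.

**Part 2.** We now have $x(z)\le m'+3R\kappa$. An update at $z+1$ or $z+2$ therefore leaves $x(z)$ at most
$$\max\{x(z),(1-\alpha_k)x(z)+\alpha_km'\}\le x(z)+\alpha_k\big(m'+3R\kappa-x(z)\big).$$
So (4) holds for the three levels together, with samples $Y_k+3R\kappa$ and $M=(m+2m')/3+3R\kappa$. One more application of the claim finishes the proof. ∎

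### A.2 Proof of Lemma 2

Proceed backward through the $2T$ decision stages. Once all later actors permanently round to $\sigma$, the iterations for a critic at the current stage are regular with $\underline M=m^-$ and $\overline M=m^+$. By Lemma 1 and Definition 2, its greedy decision permanently equals that of $\sigma$ after a polynomial increase in $A_k$.

Each further visit multiplies the actor's distance from $\sigma$ by $1-\alpha_k$. By (3), this distance is below $1/2$ after $A_k$ increases by another $(2/q)\log(4eR)$.

There are at most $2T/q$ critics, and all stage deadlines are deterministic. Also, $A_k\ge N$ implies $k\ge N$. A union bound gives the finite-time statement. Letting the failure probability tend to zero gives the almost sure statement. ∎

### A.3 Proof of Proposition 2

Put $f_t=(T-t)(\epsilon+2\delta)$. Suppose the replenishment critics of period $t+1$ are within $f_{t+1}$ of $s_{w'}-c_{w'}$ at every state $w'$. By (1), the mean dispensing samples of a period-$t$ cluster are then within $f_{t+1}+\epsilon$ of $v_w$, for every $w$ in that cluster. In the last period they are exact.

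Apply Lemma 1 with
$$\overline M=\min_wv_w+f_{t+1}+\epsilon,\qquad \underline M=\max_wv_w-f_{t+1}-\epsilon.$$
This adds $\delta$ to the error. Since $\oplus$ is nonexpansive, a second application puts the replenishment critic within $f_t$. Each greedy decision then has gap at most $Rf_t$. Sum these gaps and take a union bound as in Appendix A.2. ∎

### A.4 Proof of Theorem 1

Let $\sigma_k$ be the rounded policy, and let
$$f_t=\epsilon+\limsup_k\max_w\|v_w^{\sigma_k}-v_w\|_\infty,$$
where $w$ ranges over period $t$. Then $f_{T-1}=\epsilon$. There are finitely many policies, so the limit superior takes finitely many values and bounds all sufficiently late terms. We may therefore apply Lemma 1 almost surely with $\delta\downarrow0$.

Fix a state $w$ of period $t$, drop the subscript, and write $f=f_t$. Every limit point of its dispensing critic is within $f$ of $v$. Hence the greedy choice $j$ at level $z$, with $i=z-j$, eventually satisfies
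$$u(i)\ge v(j+1)-f\ \text{ if }i\ge1,\qquad v(j)\ge u(i+1)-f\ \text{ if }j\ge1.\tag{5}$$
The choices $j$ satisfying (5) form an interval of integers. The smoothed actor approaches that interval, so its rounded value $j=\pi(z)$ also eventually satisfies (5).

Set $u(0)=v(0)=\infty$. The merged vector satisfies $s(z)\ge\min\{u(i),v(j)\}$. It also satisfies $s(z)\le\max\{u(i'),v(j')\}$ for positive $i',j'$ with $i'+j'=z+1$. Using (5) at $z$ and $z-1$, we obtain
$$|s(z)-v(j)|\le f\ \text{ if $z$ is kept},\qquad |s(z)-u(i)|\le f\ \text{ if $z$ is dispensed}.\tag{6}$$

By (2) and (6), $s^{\sigma_k}$ is within $2f$ of $s$, and the mean replenishment samples are within $2f$ of $s-c$. Lemma 1 and the same interval argument show that eventually
$$s(z)\ge c-2f\ \text{ for }z\le l,\qquad s(z)\le c+2f\ \text{ for }z>l.\tag{7}$$
By (5) and (7), the two decisions have total gap at most $3Rf$. Moreover $\|y^{\sigma_k}-y\|_\infty\le4f$, so $f_{t-1}\le4f_t+\epsilon$. Thus $f_t\le4^{T-t}\epsilon/3$, and summing the gaps gives the first bound.

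Now suppose S-AC settles on $\sigma$. We show that $\|y^\sigma-y\|_\infty\le2f$. For $z\le l$ this follows from (7).

For $z>l$, the mean replenishment samples at levels up to $z$ are at least $\min\{u(i),v(j)-f\}-c$. If this number were positive, Lemma 1 would force $l\ge z$. Therefore $c\ge\min\{u(i),v(j)-f\}$.

- If $z$ is kept, (5) at $z-1$ gives $c\ge v(j)-f$. By (6), both $y(z)$ and $y^\sigma(z)=v^\sigma(j)$ are within $f$ of $v(j)$.
- If $z$ is dispensed, (5) at $z-1$ gives $c\ge u(i)-2f$. By (6), $y(z)$ is within $2f$ of $y^\sigma(z)=u(i)$.

Hence $f_{t-1}\le2f_t+\epsilon$ and $f_t\le2^{T-t}\epsilon$. Summing $3Rf_t$ gives the second bound. ∎

### A.5 Proof of Theorem 2

**Conventions for both constructions.** Unless stated otherwise, a state is its own cluster and has ordering cost $2$. An *exit* is a state whose marginal utilities lie in $[1/4,3/4]$. It is followed by *idle* states until the horizon. The idle state of period $t$ has all marginal utilities equal to $(T-t)/(8T)$.

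The optimal policy and our policy $\sigma$ both dispense everything at exits and idle states, and neither orders at cost $2$. These decisions meet Definition 2. The dispensing samples at exits and idle states are constant and at least $1/(8T)$ below the utilities, so we take $\delta=1/(20T)$. Under $\sigma$, replenishment samples at cost $2$ lie in $[-2,-1]$, so we take $\delta=1/2$.

Each construction defines an instance $\mathcal I$ and a twin $\mathcal I'$, which differ only in the last transition. There $\mathcal I$ moves to an exit with utilities $v+\Delta$, where $\|\Delta\|_\infty=d_*$. With probability $\varrho=8d_*$, the twin moves instead to a *rare exit* with utilities $v-(1-\varrho)\Delta/\varrho$. The twin's mean utilities are therefore $v$.

By nonexpansiveness of (1), the optimal slopes of the two instances differ by at most $d_*$. If $\mathcal I'$ is exact, then $\mathcal I$ is $2d_*$-exact. In both constructions, $v,y$ denote optimal slopes in $\mathcal I'$, while $v^\sigma,y^\sigma$ denote slopes of $\sigma$ in $\mathcal I$.

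**The instance.** Put $d_0=\min\{1/50,2^T\epsilon/18\}$ and
$$\eta_t=(t+2)^{-2},\qquad\theta_t=1-2\eta_t,\qquad d_{t-1}=2(1-\eta_t)^2d_t,\qquad g_t=\frac{(1-\eta_t)\theta_td_t}{\eta_t}.$$
Since $\prod_{t\ge1}(1-\eta_t)=2/3$, we have $2^{-t}d_0\le d_t\le\frac94 2^{-t}d_0$. Also $g_t\le1/4$ for $t\ge1$.

Each period $t\le T-2$ has two special clusters:

- $\{B_t,\dot B_t\}$, with cost $1/2-\theta_td_t$ and utility zero;
- $\{D_t,\dot D_t\}$, with cost $2$ and utility $1/2+\theta_td_t$.

The chain starts at $B_0$ or $D_0$ with equal probability. For $1\le t\le T-2$, it moves from $B_{t-1}$ to $B_t$ with probability $1-\eta_t$, and otherwise to an exit with utility $1/2+g_t$. It moves likewise from $D_{t-1}$ to $D_t$ or to an exit with utility $1/2-g_t$. The final exits from $B_{T-2}$ and $D_{T-2}$ have utilities $1/2+d_*$ and $1/2-d_*$, where $d_*=d_{T-2}$.

The representative $\dot B_t$ has the transition law of $D_t$, and $\dot D_t$ has that of $B_t$. The chain itself never visits the representatives.

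**The trap.** Let $\sigma$ never order, and let it keep the unit in both special clusters. We have $\eta_tg_t=(1-\eta_t)\theta_td_t$ and $(1-\eta_t)(1+\theta_t)d_t=d_{t-1}$. Backward induction in (1) and (2) gives
$$v_{B_t}=v_{D_t}=\tfrac12,\qquad v^\sigma_{B_t}=\tfrac12+d_t,\qquad v^\sigma_{D_t}=\tfrac12-d_t.$$
Thus $\mathcal I'$ is exact. Since $2d_*\le18\cdot2^{-T}d_0\le\epsilon$, the instance $\mathcal I$ is $\epsilon$-exact.

Rollouts from $\dot B_t$ have mean slope $1/2-d_t$. This is positive and lies $2\eta_td_t$ below the cost, so the greedy decisions are to keep and not to order. Rollouts from $\dot D_t$ have mean slope $2\eta_td_t$ above the utility, so the greedy decision is to keep.

The sampled slopes lie within $T^2d_t$ of $1/2$. Taking $\delta=\eta_td_t$ shows that $\sigma$ is a trap, and Lemma 2 applies. When $d_0=1/50$, both $\Lambda$ and $1/q$ are polynomial in $T$.

The value of $\sigma$ is zero. Ordering at $B_0$ and then following $\sigma$ earns $(1+\theta_0)d_0/2=3d_0/4$, which is at least $\min\{1,2^T\epsilon\}/70$. ∎

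### A.6 Proof of Theorem 3

We use the conventions of Appendix A.5. Slopes and exit utilities are now written as deviations from $1/2$. A state *offers* $(o_1,\dots,o_r)$ if its first $r$ marginal utilities are $1/2+o_1,\dots,1/2+o_r$ and the others are zero. All offers below lie in $[-1/4,1/4]$, so keeping a unit always beats dispensing it for zero utility.

Put $R=3n+3$, $\eta=1/n$, and
$$\lambda=(1-\eta)\Big[\frac1{16}\cdot\frac{129}{128}+\frac{15}{16}(1-\eta)\Big]\ge(1-\eta)^2(1+2^{-11})\ge1+2^{-12}.$$
Let $d_i=\lambda^{i-n}/(32nR)$ and $p_i=3i+1$.

We construct states $S_0,\dots,S_n$, where $S_i$ belongs to period $4(n-i)$ and offers nothing. With $d=d_i$, $p=p_i$ and $\Delta=v^\sigma_{S_i}-v_{S_i}$, we maintain
$$v_{S_i}(z)=4d(p-z),\qquad \|\Delta\|_\infty\le d,\qquad \Delta(p)=-d,\qquad \Delta(p+2)\ge d/8.\tag{8}$$

For $S_0$, use the final transition of Appendix A.5 with $v(z)=4d_0(1-z)$ and $\Delta=(-d_0,d_0,\dots,d_0)$. Both exits have decreasing utilities within the permitted range, and (8) holds.

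**One block.** Assume (8) for some $i<n$. Write $\gamma=d/128$ and $L_r(z)=4d(r-z)$, and note that $p+5\le R$. Add the following states before $S_i$. A subscript on $X$, $Y$ or $E$ counts periods after $S_{i+1}$.

| State | Offers | Successors |
|---|---|---|
| $S_{i+1}$ | nothing | $X_1$, $Y_1$, $E_1$ with probabilities $\frac{1-\eta}{16}$, $\frac{15(1-\eta)}{16}$, $\eta$ |
| $X_1$ | $-32\gamma$ | $X_2$ |
| $Y_1$ | $L_{p+5}(1),L_{p+5}(2),L_{p+5}(3)$ | $Y_2$ |
| $X_2$ | $\gamma,\gamma$ | $X_3$ |
| $Y_2$ | $\gamma,\gamma$ | $Y_3$, $E_3$ with probabilities $1-\eta$, $\eta$ |
| $X_3$ | $L_{p+2}(1),L_{p+2}(2)$ | $S_i$ |
| $Y_3$ | nothing | $S_i$ |

The exit $E_3$ offers $L_p+8d/\eta$, and the exit $E_1$ is defined in Step 5. The only cluster with two states is $\{X_2,Y_2\}$. Its conditional probabilities are $1/16$ and $15/16$.

We determine $\sigma$ backward, checking each decision with tolerance $\delta=\gamma$. The *error* at a state is $y^\sigma-y$.

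**Step 1: alignment.** At $X_3$, both offers exceed every continuation slope by at least $3d$. Both policies dispense units $1$ and $2$. Thus $y_{X_3}=L_{p+2}$, and the error is $\Delta$ shifted up two levels, with zeros at the first two levels. At $Y_3$ everything is kept. Consequently,
$$v_{X_2}=v_{Y_2}=L_{p+2},\qquad v^\sigma_{X_2}=L_{p+2}+\Delta(\cdot-2),\qquad v^\sigma_{Y_2}=L_{p+2}+(1-\eta)\Delta.$$
In particular, the cluster is exact in $\mathcal I'$.

**Step 2: the shared decision.** The cluster mean $m$ is at least $3d$ below level $p+2$ and at most $-3d$ above it. At that level,
$$m(p+2)\ge-\frac d{16}+\frac{15(1-\eta)d}{128}\ge6\gamma.$$
Hence $\sigma$ dispenses units $p+3$ and $p+4$, whereas the optimal policy dispenses units $p+2$ and $p+3$. At levels $p+2,p+3,p+4$,
$$y_{X_2}=y_{Y_2}=(\gamma,\gamma,0),\qquad y^\sigma_{X_2}=(-d,\gamma,\gamma),\qquad y^\sigma_{Y_2}=\big((1-\eta)\Delta(p+2),\gamma,\gamma\big).$$
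At every other level the two policies use the same continuation coordinate.

The error at $Y_2$ therefore has maximum norm $(1-\eta)d$. It equals $-(1-\eta)d$ at level $p$ and is at least $(1-\eta)d/8-\gamma$ at level $p+2$.

**Step 3: the projection.** At $X_1$, the mean dispensing samples are $y^\sigma_{X_2}$. They are at least $3d$ through level $p+1$ and at most $-3d$ from level $p+5$ on. The samples at levels $p+3$ and $p+4$ equal $\gamma$ surely, and the mean at level $p+2$ is $-128\gamma$. Part 2 of Lemma 1 gives
$$x(p+2)\le\frac{-128\gamma+2\gamma}{3}+\gamma=-41\gamma<-32\gamma.$$
So $\sigma$ dispenses unit $p+2$, whereas the optimal policy dispenses unit $p+5$. In multiples of $\gamma$, the slopes are as follows.

| Level | $p+2$ | $p+3$ | $p+4$ | $p+5$ |
|---|---|---|---|---|
| $y_{X_1}$ | $1$ | $1$ | $0$ | $-32$ |
| $y^\sigma_{X_1}$ | $-32$ | $-128$ | $1$ | $1$ |
| error | $-33$ | $-129$ | $1$ | $33$ |

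All other errors at $X_1$ have absolute value at most $d=128\gamma$.

**Step 4: realignment.** At $Y_1$, all three offers exceed every continuation slope by at least $3d$. Both policies dispense the first three units, so the error at $Y_2$ is shifted up three levels.

**Step 5: restoring (8).** Put $L'(z)=4\lambda d(p+3-z)$, and let $E_1$ offer
$$\eta^{-1}\Big[L'-(1-\eta)\Big(\tfrac1{16}y_{X_1}+\tfrac{15}{16}y_{Y_1}\Big)\Big].$$
Consecutive entries of $y_{X_1}$ and of $y_{Y_1}$ differ by at most $4d$, so this vector is decreasing. Its entries have absolute value at most $8nR\lambda d\le1/4$. By construction, $v_{S_{i+1}}=L'$.

The new error $\Delta'=v^\sigma_{S_{i+1}}-v_{S_{i+1}}$ is $1-\eta$ times the weighted average of the errors at $X_1$ and $Y_1$. Both are negative and largest in absolute value at level $p+3$. Thus $\Delta'(p+3)=-\lambda d$ and $\|\Delta'\|_\infty=\lambda d$. Finally,
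$$\Delta'(p+5)\ge(1-\eta)\Big[\frac{33-15}{16}\gamma+\frac{15}{16}(1-\eta)\frac d8\Big]\ge\frac{\lambda d}{8},$$
because $18\ge129/8$. This proves (8) for $i+1$.

**The initial order.** Start the chain at $S_n$, and give that state ordering cost $1/2-d_n/2$. By (8), $\sigma$ orders $p_n-1$ units, with a decision margin of $d_n/2$.

The optimal slope of unit $p_n$ exceeds the cost by $d_n/2$ in $\mathcal I'$. In $\mathcal I$ it exceeds the cost by at least $d_n/2-d_0\ge d_n/4$, since $\lambda^n\ge4$. In both instances, the loss is at least
$$\frac{d_n}{4}=\frac1{128nR}\ge\frac1{24T^2}.$$
Also, $\mathcal I$ is $2d_0$-exact, and $2d_0\le\lambda^{-n}$.

**The trap.** Sampled slopes from $S_i$, and from the states $X_j,Y_j$ of the block before it, lie in $[-8nRd_i,8nRd_i]$. Their tolerance is $d_i/128=e^{-O(T)}$. Hence $\sigma$ is a $\Lambda$-trap with $\Lambda=O(T^2)$. Every cluster of $\mathcal I$ has probability $\Omega(1/n)$, because $(1-\eta)^{2n}\ge1/16$. Lemma 2 proves the first assertion.

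**Other projections.** All mean dispensing vectors are nonincreasing except at the states $X_1$, so projection leaves them unchanged. At $X_1$, Euclidean projection replaces levels $p+2,p+3,p+4$ by $-42\gamma$. A maximum-norm projection moves each entry by at most $64.5\gamma$. Either way,
$$x(p+1)>-32\gamma>x(p+2),$$
and Step 3 is unchanged. The replenishment means at $S_n$ are decreasing, and those at cost $2$ remain negative after projection. Backward induction therefore returns $\sigma$. ∎

### A.7 Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Use the exact twins from Appendix A.5, with $d_0=1/50$, and from Appendix A.6. In both, $\varrho=e^{-\Omega(T)}$. An iteration simulates at most $2T+1$ paths, and each enters a rare exit with probability at most $\varrho$. Runs on $\mathcal I$ and $\mathcal I'$ can therefore be coupled to agree through iteration $1/(30T\varrho)$ with probability at least $9/10$.

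Combine this coupling with Lemma 2 on $\mathcal I$. With probability at least $4/5$, S-AC uses the initial order of $\sigma$ throughout the stated range. In the first twin, the expected gap of that order is $\theta_0d_0/2=1/200$. In the second it is at least $1/(24T^2)$. This proves part 1.

For part 2, combine the coupling with Appendix A.3, where $\epsilon=2d_*$. Outside the rare exits, SPAR's critics are within $T(\epsilon+2\delta)+d_*$ of the optimal slopes of $\mathcal I'$. The rare exits contribute $O(R\varrho)$ to the loss. The total is at most $4RT^2\delta+O(RT^2\varrho)$, which gives the claim for a small enough $c_0$. ∎

**Corollary 1.** Suppose first that $A_k\ge(T-1)/2$. Take the largest $T'\le T$ with $T'\equiv2\pmod4$ and $P(T')\le(T-1)/2$. This $T'$ is at least a fixed positive power of $T$, and Theorem 4 with horizon $T'$ gives the result.

Suppose instead that $A_k<(T-1)/2$. Take $R=1$ and one state per period. Let $u_t=1/2-t/(4T)$ for $t\le T-2$ and $u_{T-1}=1$. The cost is $3/4$ in period zero and $2$ afterward. The optimal value is $1/4$, and any policy that dispenses in period zero has value at most zero.

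The thresholds after period zero stay at zero. For $t\le T-3$, every dispensing sample equals $u_{t+1}<u_t$ until the actor of period $t+1$ first rounds to keeping. Until then, the actor of period $t$ stays at zero. It subsequently needs stepsizes of total size at least $1/2$ to round to keeping. The actor of period $T-2$ needs the same total from the start.

Hence the period-zero actor dispenses while $A_k<(T-1)/2$, and the loss is at least $1/4$. ∎
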